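\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}{\textsc{SlowMo}\xspace}

\title{SlowMo Revisited: A Short Convergence Proof for\\ Distributed SGD with Slow Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow momentum (\algo) alternates several steps of a base optimizer with an averaging step and an outer momentum update. \citet{wang2020} bounded its average squared gradient norm on smooth non-convex losses for a general, possibly biased, base optimizer. We give a self-contained proof of their bound in about a page. The original argument estimates the squared distance between the iterates and an auxiliary sequence. Ours leaves that distance unsquared and applies $2ab\le a^2+b^2$ to pairs of update directions, so that the learning rate condition becomes a row sum of an explicit symmetric matrix. The result has smaller constants and covers every learning rate that the original argument covers. We also show that the iteration threshold printed in the original theorem needs a square and an absolute value, and that the statement is false if either is omitted. For a general base optimizer, our learning rate condition is sharp whenever the slow learning rate is at least one minus the slow momentum factor.
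\end{abstract}

\section{Introduction}

A common way to save communication in distributed training is to let the workers take several steps between global averages, and to feed their average displacement to an outer momentum method. Block-wise model update filtering (BMUF) works in this way \citep{chen2016}, as does DiLoCo with a Nesterov outer step \citep{douillard2023}. The \algo framework of \citet{wang2020} combines a heavy-ball outer step with any base optimizer. Their main theorem gives an $\mathcal{O}(1/\sqrt{m\tau T})$ rate for $m$ workers and $T$ rounds of $\tau$ steps, plus a term measuring the bias of the base optimizer.

The original proof runs to about sixty numbered lines. It follows an auxiliary sequence $y_n$ that moves like plain SGD, and uses Young's inequality to bound the resulting error by $\norm{x_n-y_n}^2$, where $x_n$ is the true iterate. Most of the work goes into this square. It is divided into a within-round part and a momentum part, each of which is divided into mean and noise. The four pieces are estimated separately and recombined under a quadratic constraint on the learning rate.

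We show that the square is unnecessary. The error that actually arises is $\norm{v_n}\,\norm{x_n-y_n}$, where $v_n$ is the conditional mean of the current direction. Since $x_n-y_n$ is a fixed linear combination of earlier directions, the error is at most a weighted sum of products $\norm{v_n}\norm{v_j}$, plus one noise term. We charge each product equally to steps $n$ and $j$. The total charge to a step is a row sum of the weights, and the descent at that step pays for it. Inner steps and slow momentum are handled by the same inequality, and no lemma or recursive estimate is needed.

The statement itself requires one correction. In converting its learning rate constraint into a lower bound on $\tau T$, the original appendix loses a square root and an absolute value. The theorem with the printed threshold is false (Section~\ref{sec:limits}). We prove the original inequality under the corrected threshold, under the constraint that the original proof really uses, and under a linear condition weaker than both.

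\section{The Slow Momentum (\algo) Framework}

The objective is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb{R}^d$, where worker $i$ can sample stochastic gradients of $f_i$. The parameters are a base learning rate $\gamma>0$, a slow learning rate $\alpha>0$, a slow momentum factor $\beta\in[0,1)$ and a round length $\tau\ge1$.

In round $t=0,\dots,T-1$, every worker starts at $x_{t,0}$ and takes $\tau$ steps $x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\gamma d^{(i)}_{t,k}$, with directions supplied by the base optimizer. Dropping the superscript denotes the average over workers. From a given point $x_{0,0}$ and the buffer $u_0=0$, the averages evolve by
\begin{equation}\label{eq:alg}
x_{t,k+1}=x_{t,k}-\gamma d_{t,k},\qquad
u_{t+1}=\beta u_t+\frac{x_{t,0}-x_{t,\tau}}{\gamma},\qquad
x_{t+1,0}=x_{t,0}-\alpha\gamma u_{t+1}.
\end{equation}
Taking Local SGD as the base optimizer gives BMUF. Taking $m=1$ and $\beta=0$ gives Lookahead \citep{zhang2019}.

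\section{Related Work}

The closest work is \citet{wang2020}. We keep their auxiliary sequence, their use of the polarization identity to expose the bias, and their use of orthogonality of the noise. Auxiliary sequences of this kind were applied earlier to heavy-ball momentum \citep{ghadimi2015,yan2018,yu2019}, and are an instance of perturbed iterate analysis \citep{mania2017}. \citet{lin2021} also interpret momentum as SGD with a larger step size and delayed gradients.

Our other two ingredients have precedents as well. Bounding products of current and outdated steps by sums of squares, and collecting terms over time, is a classical device for asynchronous gradient methods \citep[Section~7.5]{bertsekas1989}. Describing an optimizer by the weights it gives to past gradients is standard in private optimization \citep{denisov2022,koloskova2023}. \citet{xu2026} write such weights as a constant plus a deviation and control the sum of squared deviations, as we do for the noise. Their theorem concerns convex objectives and unbiased gradients. Our contribution is to observe that these two devices together replace the main estimates in the analysis of \algo.

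Later guarantees for outer optimizers address different settings. \citet{chavdarova2021} analyze Lookahead with inner SGD steps. \citet{yu2024} allow a general base optimizer, but use a signed outer step and assume bounded directions. \citet{khaled2025} treat outer momentum for Local SGD on convex objectives with identically distributed data. \citet{jiang2026} derive guarantees from fixed-point theory when the mean inner map is nonexpansive. None of these results contains the \algo theorem. We know of no proof of it in full generality that is shorter than the original.

\section{Theoretical Results}

The assumptions are those of \citet{wang2020}. The second is needed only for the corollaries.

\begin{assump}[$L$-smooth]\label{as:smooth}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assump}

\begin{assump}[Bounded variance]\label{as:var}
At every point $x$, a stochastic gradient of $f_i$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
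\end{assump}

\begin{assump}\label{as:V}
For some $V>0$ and all $t,k$, we have $\E\norm{d_{t,k}-\E_{t,k}d_{t,k}}^2\le V$. Here $\E_{t,k}$ conditions on the entire history before step $(t,k)$.
\end{assump}

Let $K=\tau T$ and $\Delta=f(x_{0,0})-\inf f$. The quantity to be bounded and the bias of the base optimizer are
\[
G=\frac1K\sum_{t=0}^{T-1}\sum_{k=0}^{\tau-1}\E\norm{\nabla f(x_{t,k})}^2,\qquad
B=\frac1K\sum_{t=0}^{T-1}\sum_{k=0}^{\tau-1}\E\norm{\nabla f(x_{t,k})-\E_{t,k}d_{t,k}}^2 .
\]
The parameters enter through
\[
\eta=\frac{\alpha\gamma}{1-\beta},\quad
\rho=1-\frac{1-\beta}{\alpha},\quad
R=(\tau-1)|\rho|+\frac{2\tau\beta}{1-\beta},\quad
S=\frac{(\tau-1)\rho^2}{2}+\frac{\tau\beta^2}{1-\beta^2}.
\]
Appendix~\ref{sec:proofs} contains all proofs. The proof of the following theorem occupies Sections~\ref{sec:equiv}--\ref{sec:final}.

\begin{thm}[\textbf{General Result}]\label{thm:main}
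Let Assumptions~\ref{as:smooth} and~\ref{as:V} hold. If $\theta:=\eta L(1+R)<1$, then
\begin{equation}\label{eq:general}
G\le\frac{2\Delta}{\eta K}+\eta LV+B+\frac{\eta^2L^2VS}{1-\theta}.
\end{equation}
In particular, if $\eta=\sqrt{m/K}$ and $\theta\le7/8$, then
\begin{equation}\label{eq:original}
G\le\frac{2\Delta+mVL}{\sqrt{m\tau T}}+B
+\frac{4mVL^2(\tau-1)}{\tau T}\Big(\frac{1-\beta}{\alpha}-1\Big)^2
+\frac{8mVL^2\tau}{\tau T}\,\frac{\beta^2}{1-\beta^2}.
\end{equation}
For this $\eta$, the condition $\theta\le 7/8$, and even $\theta\le3/4$, holds whenever
\begin{equation}\label{eq:threshold}
\tau T\ge mL^2\big(1+\sqrt3\,M\big)^2,\qquad
M=\max\Big\{\frac{3\tau|1-\beta-\alpha|}{\alpha},\ \frac{4\tau\beta}{1-\beta},\ 1\Big\}.
\end{equation}
\end{thm}

\noindent\textbf{Consistent with the original bound.}
Inequality \eqref{eq:original} is, term by term, the conclusion of Theorem~1 of \citet{wang2020}. Their appendix derives it under the constraint
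\begin{equation}\label{eq:constraint}
\eta L+4\eta^2L^2\tau(\tau-1)\rho^2+\frac{8\eta^2L^2\tau^2\beta^2}{(1-\beta)^2}\le\frac12 .
\end{equation}
This also implies $\theta\le3/4$ (Section~\ref{sec:final}). Thus Theorem~\ref{thm:main} applies wherever their argument does, and on that range \eqref{eq:general} improves the constants $4$ and $8$ in \eqref{eq:original} to $2$ and $4$.

\medskip
\noindent\textbf{Effect of the base optimizer.}
The term $B$ is the same as in the original, so any estimate of it can be reused. We record the two standard cases.

\begin{corollary}[\textbf{Convergence of BMUF}]\label{cor:bmuf}
Let the base optimizer be Local SGD with independent samples, under Assumptions~\ref{as:smooth} and~\ref{as:var}. Suppose that $\frac1m\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$. If $\eta=\sqrt{m/K}$, $\theta\le7/8$ and $\gamma L\tau\le1/2$, then
\[
G=\mathcal{O}\big(1/\sqrt{m\tau T}\big)+\mathcal{O}(m\tau/T),
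\]
with constants depending only on $\alpha,\beta,L,\Delta,\sigma,\zeta$.
\end{corollary}

The original proof of this corollary uses the stronger restriction $\gamma L\tau\le1/6$.

\begin{corollary}[\textbf{Convergence of Lookahead}]\label{cor:la}
Let $m=1$ and $\beta=0$, and let the base optimizer be SGD, under Assumptions~\ref{as:smooth} and~\ref{as:var}. If $\eta=1/\sqrt K$ and $\theta\le7/8$, then
\[
G\le\frac{2\Delta+\sigma^2L}{\sqrt{\tau T}}+\frac{4\sigma^2L^2(\tau-1)}{\tau T}\Big(\frac1\alpha-1\Big)^2.
\]
\end{corollary}

\section{Larger Steps: Limits of the Learning Rate Condition}\label{sec:limits}

The threshold printed by \citet{wang2020} is \eqref{eq:threshold} without the outer square and without the absolute value. Both are lost in the last lines of their proof. An inequality of the form $(\sqrt z-1)^2\ge c$, with $z=K/(mL^2)$, is rewritten as $z-1\ge\sqrt c$, and the square root of $(1-\beta-\alpha)^2$ is taken to be $1-\beta-\alpha$. The next result shows that no other proof could avoid these corrections.

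\begin{prop}\label{prop:limits}
In each case below, there is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:V}, with $\eta=\sqrt{m/K}$, for which \eqref{eq:original} fails.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:threshold} holds with the square removed, both with and without the absolute value. The instance has $\alpha=1$ and exact gradients, and the failure is by an arbitrarily large factor.
\item[(b)] Condition \eqref{eq:threshold} holds with only the absolute value removed. The instance has exact gradients.
\item[(c)] The values of $\tau$, $\beta$, $\alpha\ge1-\beta$ and $\theta>1$ are prescribed arbitrarily.
\end{enumerate}
\end{prop}

By (c), the constant $1$ in the condition $\theta<1$ is best possible for a general base optimizer when $\alpha\ge1-\beta$. This includes the usual choice $\alpha=1$. The instance in (c) uses biased directions, so a particular base optimizer may tolerate larger steps. For fixed $m,\tau,\alpha,\beta$, the corrections change only how large $T$ must be, and the asymptotic rate claimed by \citet{wang2020} stands.

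\section{Concluding Remarks}

The convergence bound for \algo follows from the descent inequality, orthogonality of the noise and $2ab\le a^2+b^2$. The algorithm enters only through two numbers computed from its weights: an absolute row sum $R$, which limits the learning rate, and an average sum of squares $S$, which measures the additional noise. The same proof therefore applies to any outer update that is linear in the directions with deterministic coefficients, once these two numbers are computed.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Equivalent Updates}\label{sec:equiv}

Number the steps by $n=t\tau+k$ with $0\le k<\tau$, and write $x_n,d_n,\E_n$ accordingly. Define
\[
y_n=x_0-\eta\sum_{j<n}d_j\qquad(0\le n\le K).
\]
By \eqref{eq:alg}, $u_{t+1}=\beta u_t+\sum_k d_{t,k}$. Hence, in $x_0-x_n$, a direction from a round $s<t$ has weight $\alpha\gamma(1+\beta+\dots+\beta^{t-s-1})=\eta(1-\beta^{t-s})$. An earlier direction from round $t$ itself has weight $\gamma=\eta(1-\rho)$. Therefore
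\begin{equation}\label{eq:lag}
x_n-y_n=\eta\sum_{j<n}a_{nj}d_j,\qquad
a_{nj}=a_{jn}=\begin{cases}\rho&\text{if $n$ and $j$ are in the same round,}\\ \beta^h&\text{if they are $h\ge1$ rounds apart.}\end{cases}
\end{equation}
Summing geometric series, and noting that $k$ averages to $(\tau-1)/2$, gives
\begin{equation}\label{eq:rows}
\sum_{j\ne n}|a_{nj}|\le R\quad\text{for every $n$},\qquad
\frac1K\sum_{n<K}\sum_{j<n}a_{nj}^2\le S.
\end{equation}

\subsection{Preliminaries}

Put $g_n=\nabla f(x_n)$, $v_n=\E_nd_n$, $e_n=d_n-v_n$ and $D_n=\E\norm{v_n}^2$. We may assume that $\Delta$ and $B$ are finite. All these vectors are then square integrable, by induction: if $d_0,\dots,d_{n-1}$ are, then so are $x_n$, $g_n$, $v_n$ (as $B<\infty$) and $d_n$. Since $f$ grows at most quadratically, every expectation below is finite.

The $e_n$ are martingale differences, so Assumption~\ref{as:V} gives
\begin{equation}\label{eq:noise}
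\E\norm{d_n}^2\le D_n+V,\qquad
\E\Big\lVert\sum_{j<n}a_{nj}e_j\Big\rVert^2\le V\sum_{j<n}a_{nj}^2 .
\end{equation}

\subsection{General Treatment}

The function $f$ is $L$-smooth, $y_{n+1}=y_n-\eta d_n$, and $y_n$ is determined before step $n$. Thus
\[
\tfrac2\eta\,\E[f(y_{n+1})-f(y_n)]\le-2\,\E\ip{\nabla f(y_n)}{v_n}+\eta L(D_n+V).
\]
Replace $\nabla f(y_n)$ by $g_n$, using $\norm{\nabla f(y_n)-g_n}\le L\norm{x_n-y_n}$. Then the identity $2\ip{g_n}{v_n}=\norm{g_n}^2+\norm{v_n}^2-\norm{g_n-v_n}^2$ yields
\begin{equation}\label{eq:descent}
\begin{aligned}
\E\norm{g_n}^2\le{}&\tfrac2\eta\,\E[f(y_n)-f(y_{n+1})]+\eta LV+\E\norm{g_n-v_n}^2\\
&-(1-\eta L)D_n+2L\,\E\big[\norm{v_n}\norm{x_n-y_n}\big].
\end{aligned}
\end{equation}
For the last term, insert $d_j=v_j+e_j$ in \eqref{eq:lag}:
\begin{equation}\label{eq:pair}
\begin{aligned}
2L\,\E\big[\norm{v_n}\norm{x_n-y_n}\big]
&\le\eta L\sum_{j<n}|a_{nj}|\,\E\big[2\norm{v_n}\norm{v_j}\big]
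+\E\Big[2\norm{v_n}\cdot\eta L\Big\lVert\sum_{j<n}a_{nj}e_j\Big\rVert\Big]\\
&\le\eta L\sum_{j<n}|a_{nj}|(D_n+D_j)+(1-\theta)D_n+\frac{\eta^2L^2V}{1-\theta}\sum_{j<n}a_{nj}^2 .
\end{aligned}
\end{equation}
The second line uses $2ab\le ca^2+b^2/c$, with $c=1$ in the sum and $c=1-\theta$ in the noise term, followed by \eqref{eq:noise}.

Substitute \eqref{eq:pair} into \eqref{eq:descent} and sum over $n<K$. Because $a_{nj}=a_{jn}$, the total coefficient of each $D_n$ is
\[
-(1-\eta L)+\eta L\sum_{j\ne n}|a_{nj}|+(1-\theta)\ \le\ \eta L(1+R)-\theta\ =\ 0,
\]
so these terms can be dropped. The values of $f$ telescope to at most $2\Delta/\eta$. Dividing by $K$ and using \eqref{eq:rows} proves \eqref{eq:general}.

\subsection{Final Results}\label{sec:final}

With $\eta=\sqrt{m/K}$ and $1/(1-\theta)\le8$, inequality \eqref{eq:general} gives \eqref{eq:original}. Under \eqref{eq:threshold} we have $\eta L\le1/(1+\sqrt3M)$, $R\le M/3+M/2$ and $M\ge1$. Hence $\theta\le(1+5M/6)/(1+\sqrt3M)\le3/4$. This proves Theorem~\ref{thm:main}. \qed

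\medskip
To compare with \eqref{eq:constraint}, write $\theta=\eta L+p+q$, where $p=\eta L(\tau-1)|\rho|$ and $q=2\eta L\tau\beta/(1-\beta)$. That constraint implies $\eta L+4p^2+2q^2\le\frac12$. Since $p\le4p^2+\frac1{16}$ and $q\le2q^2+\frac18$, it follows that $\theta\le\frac{11}{16}<\frac34$.

\subsection{Special Case 1: BMUF}

Independence across workers allows $V=\sigma^2/m$. It remains to bound $B$, for which we use the usual drift argument for Local SGD \citep{stich2019,yu2019}. For a family $z=(z^{(i)})_{i\le m}$ of random vectors, let $\norm{z}_*^2=\frac1m\sum_i\E\norm{z^{(i)}}^2$. Subtracting the average over workers does not increase this norm.

Fix $t$ and let $Q=\max_{k<\tau}\norm{(x^{(i)}_{t,k}-x_{t,k})_i}_*$, which is finite by Assumptions~\ref{as:smooth} and~\ref{as:var}. The family $x^{(i)}_{t,k}-x_{t,k}$ is obtained by subtracting the worker average from
\[
-\gamma\sum_{j<k}\Big(\big[d^{(i)}_{t,j}-\nabla f_i(x^{(i)}_{t,j})\big]+\big[\nabla f_i(x^{(i)}_{t,j})-\nabla f_i(x_{t,j})\big]+\big[\nabla f_i(x_{t,j})-\nabla f(x_{t,j})\big]\Big).
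\]
The first brackets are martingale differences, so the triangle inequality gives $Q\le\gamma(\sigma\sqrt\tau+L\tau Q+\zeta\tau)$. As $\gamma L\tau\le1/2$, we get $Q\le2\gamma(\sigma\sqrt\tau+\zeta\tau)$. By Jensen's inequality and smoothness, each summand of $B$ in round $t$ is at most $L^2Q^2$. Therefore
\[
B\le8\gamma^2L^2(\sigma^2\tau+\zeta^2\tau^2).
\]
Since $\gamma^2=(1-\rho)^2m/(\tau T)$, this is $\mathcal{O}(m\tau/T)$. The last two terms of \eqref{eq:original} are $\mathcal{O}(1/T)$, and Corollary~\ref{cor:bmuf} follows. \qed

\subsection{Special Case 2: Lookahead}

Here $v_n=g_n$, so $B=0$, and we may take $V=\sigma^2$. Substitution in \eqref{eq:original} gives Corollary~\ref{cor:la}. \qed

\subsection{Counterexamples}

We prove Proposition~\ref{prop:limits}. All three instances are one-dimensional, with $m=1$ and no noise. Every $V>0$ is then admissible, so it suffices to show that $G>2\Delta/\sqrt K+B$.

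\medskip\noindent\textbf{(a)}
Take $f(x)=x^2/2$, $x_0=1$ and $d_n=x_n$, so that $L=2\Delta=1$ and $B=0$. For an integer $N\ge5$, set
\[
\alpha=\tau=1,\qquad K=100N^4,\qquad 1-\beta=\frac1{10N^4},\qquad\gamma=\frac1{100N^6}.
\]
Then $\eta=1/\sqrt K$. Also $M<40N^4$, with or without the absolute value, so $K\ge1+\sqrt3M$.

By Section~\ref{sec:equiv}, $1-x_n=\sum_{j<n}\eta(1-\beta^{n-j})x_j$, and $0\le\eta(1-\beta^h)\le\gamma h$. Induction gives $0\le1-x_n\le\gamma n(n+1)/2\le1/2$ for all $n<10N^3$. Hence
\[
G\ge\frac{10N^3}{4K}=\frac N4\cdot\frac{2\Delta}{\sqrt K}.
\]

\medskip\noindent\textbf{(b)}
Keep $f$, $x_0$ and the exact gradients. Take $\beta=0$, $T=1$, $\tau=16$, $\alpha=25$ and $\gamma=1/100$, so that $\eta=1/4=1/\sqrt K$. Without the absolute value, the maximum in \eqref{eq:threshold} is $1$, and $16\ge(1+\sqrt3)^2$. But $x_n=0.99^n$, so $G\ge0.99^{30}\ge0.7$, whereas $2\Delta/\sqrt K=1/4$.

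\medskip\noindent\textbf{(c)}
Let $T$ be even, choose $\gamma$ so that $\eta=1/\sqrt K$, and choose $L$ so that $\eta L(1+R)=\theta$. Take $f(x)=Lx^2/2$ and $x_0=0$, so that $\Delta=0$. Let $d_n=1$ in the first $T/2$ rounds and $d_n=-1$ in the others.

Since $y_0=y_K=0$, summing $y_{n+1}^2-y_n^2=\eta^2-2\eta y_nd_n$ gives $\sum_n2y_nd_n=\eta K$. Together with \eqref{eq:lag}, this yields
\[
G-B=\frac1K\sum_{n}(2Lx_nd_n-1)=\eta L\Big(1+\frac1K\sum_n\sum_{j\ne n}a_{nj}d_nd_j\Big)-1 .
\]
Suppose that $h$ whole rounds separate the round of $n$ from the nearer end of its half of the run. Then $d_j=d_n$ for all $j$ at most $h$ rounds from $n$. Because $\alpha\ge1-\beta$, we have $\rho\ge0$, so the inner sum is at least $R-4\tau\beta^{h+1}/(1-\beta)$. Each value of $h$ occurs for at most $4\tau$ indices $n$. Consequently
\[
G-B\ge\theta-1-\frac{\theta}{1+R}\cdot\frac{16\tau\beta}{(1-\beta)^2\,T},
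\]
which is positive for large $T$. \qed

\end{document}
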